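# A multiplier-free proof of piecewise smoothness in Moreau-Yosida approximation under the constant rank condition

Claude

*Autonomous unpublished manuscript*

**Keywords:** convex function, Moreau-Yosida approximation, piecewise smooth, constant rank.

LET $f$ be a closed proper convex function on $\mathbb R^n$ and let $\lambda>0$. The problem of minimizing $f$ is often replaced by that of minimizing its Moreau-Yosida approximation

$$F_\lambda(y)=\min_{z\in\mathbb R^n}\Big\{f(z)+\frac1{2\lambda}\|z-y\|^2\Big\}, \tag{1}$$

the norm being Euclidean. We take three standard facts from refs. [1, 2]. The minimum in eq. (1) is attained at a single point $p(y)$; the function $F_\lambda$ is differentiable, with gradient $G_\lambda(y)=(y-p(y))/\lambda$; and

$$\|p(y)-p(y')\|\le\|y-y'\|\quad\text{for all } y,y'\in\mathbb R^n. \tag{2}$$

This note concerns the case

$$f(z)=\max\{f_i(z): i\in J\} \tag{3}$$

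of finitely many convex functions $f_i$ of class $C^2$. A continuous map is *piecewise smooth* on an open set $N$ if there are finitely many $C^1$ maps on $N$ such that it agrees with one of them at each point. Such a map is semismooth [3, 4]. It is *piecewise affine* if the $C^1$ maps can be taken affine.

Answering a question of Qi, Sun and Han [5] proved that $G_\lambda$ is piecewise smooth near $x$ when a constant rank condition holds at $p(x)$. Pang and Ralph [6] had obtained the analogue for projections (see also ref. [4]), and Mifflin, Qi and Sun [7] treated piecewise $C^2$ convex functions under another constraint qualification. The proofs known to us follow one plan. They select Lagrange multipliers supported on independent gradients, control these supports under perturbation, show that the multipliers converge, and prove that a bordered Hessian matrix is nonsingular.

We prove the theorem of Sun and Han without any of these four steps, using only eq. (2) and differential calculus. The point $p(y)$ always solves one of finitely many smooth systems of equations, and there is no need to find out which of them are nonsingular. By eq. (2), a singular system can hold only for a nowhere dense set of $y$, so it may be ignored.

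Write $J(z)=\{i\in J: f_i(z)=f(z)\}$. By continuity,

$$J(w)\subseteq J(z)\quad\text{for all } w \text{ near } z. \tag{4}$$

The hypothesis of ref. [5] is the following.

**Constant Rank Constraint Qualification (CRCQ).** This condition holds at $p(x)$ when $p(x)$ has a neighborhood $V$ on which, for each $K\subseteq J(p(x))$, the rank of

$$\left\{\begin{pmatrix}\nabla f_i(z)\\ 1\end{pmatrix}: i\in K\right\} \tag{5}$$

does not depend on $z$.

**Remark 1.** Several ingredients below are borrowed. The coordinates $u$ are those of the constant rank theorem, whose use under CRCQ goes back to Janin [8]. The system (6) describes a shifted normal bundle, which is well known to be an $n$-dimensional $C^1$ manifold; see Lewis and Liang [9], who also use a left null vector much as we do in case (b). Rockafellar [10] related the differentiability of a Lipschitz map to the smoothness of its graph. Discarding pieces that are active only on nowhere dense sets is the usual passage to essentially active pieces of a map already known to be piecewise smooth [11]. Our contribution is to do this with the equations, before they are solved. We have not seen that argument elsewhere.

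**Theorem 1.** *Let $f$ be given by eq. (3) with convex $C^2$ functions $f_i$, and let CRCQ hold at $p(x)$. Then $G_\lambda$ is piecewise smooth on some open neighborhood $N$ of $x$.*

**Proof.** It suffices to prove this for $p$. We first write down the equations.

Fix a nonempty $K\subseteq J(p(x))$ and an index $k\in K$, and put $h_i=f_i-f_k$ for $i\in K$. Subtracting the $k$th vector in (5) from the others shows that the gradients $\nabla h_i$ have a constant rank $r$ on $V$. Choose $u_1,\dots,u_r$ among the $h_i$, and linear functions $u_{r+1},\dots,u_n$, so that the $n$ gradients are independent at $p(x)$. By the inverse function theorem, $u=(u_1,\dots,u_n)$ is a $C^2$ coordinate system on an open neighborhood $V^K\subseteq V$ of $p(x)$.

The $j$th coordinate curve through $z$ has velocity $v_j(z)$, the $j$th column of $u'(z)^{-1}$. Since the rank is $r$ throughout $V^K$, each $\nabla h_i$ is a linear combination of $\nabla u_1,\dots,\nabla u_r$ there, and so is orthogonal to $v_j$ for $j>r$. Hence *every $h_i$ is constant along the $j$th coordinate curves for $j>r$.*

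Define a $C^1$ map $E^K:\mathbb R^n\times V^K\to\mathbb R^n$ by

$$E^K_j(y,z)=\begin{cases}u_j(z), & j\le r,\\[2pt] \langle v_j(z),\ \lambda\nabla f_k(z)+z-y\rangle, & j>r.\end{cases} \tag{6}$$

Its Jacobian with respect to $(y,z)$ has rank $n$, because the rows have the form $(0,\nabla u_j)$ for $j\le r$ and $(-v_j,\,*)$ for $j>r$.

Let $N$ be an open ball about $x$, so small that for $y\in N$ the point $p(y)$ lies in every $V^K$ and $J(p(y))\subseteq J(p(x))$. The finitely many sets

$$Z^K=\{y\in N: E^K(y,p(y))=0\}$$

are closed in $N$, and they cover $N$. Indeed, given $y\in N$, take $z=p(y)$ and $K=J(z)$. All the $h_i$ vanish at $z$, so $E^K_j(y,z)=0$ for $j\le r$. For $j>r$ they vanish along the $j$th coordinate curve through $z$, so by eq. (4) we have $f=f_k$ on this curve near $z$. Thus $z$ is a local minimizer of $\lambda f_k+\frac12\|\cdot-y\|^2$ on the curve, and differentiating along it gives $E^K_j(y,z)=0$.

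We now examine each $Z^K$, shrinking $N$ finitely many times. If $x\notin Z^K$, we shrink $N$ until $Z^K$ is empty. Otherwise $E^K$ vanishes at $a=(x,p(x))$, and there are two cases.

(a) *The matrix $\partial_zE^K(a)$ is nonsingular.* By the implicit function theorem, the zeros of $E^K$ near $a$ form the graph of a $C^1$ map $z=g^K(y)$. For small $N$ this map is defined on $N$, and $p=g^K$ on $Z^K$ because $p$ is continuous.

(b) *The matrix $\partial_zE^K(a)$ is singular.* Take $c\ne0$ with $c^{\mathrm T}\partial_zE^K(a)=0$, and put $\varphi=c^{\mathrm T}E^K$. Then $\nabla\varphi(a)=(e,0)$, where $e\neq0$ because the full Jacobian has rank $n$. Scale $c$ so that $\|e\|=1$. For small $N$, the graph of $p$ over $N$ lies in a ball about $a$ on which $\|\nabla\varphi-(e,0)\|\le\frac12$.

Let $y$ and $y+te$ belong to $N$, with $t>0$. By eq. (2), the increment $d=(te,\ p(y+te)-p(y))$ has length at most $\sqrt2\,t$. The mean value theorem gives

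$$\varphi\big(y+te,\,p(y+te)\big)-\varphi\big(y,p(y)\big)\ \ge\ \langle(e,0),d\rangle-\tfrac12\|d\|\ \ge\ t-\frac{t}{\sqrt2}\ >\ 0.$$

So $y$ and $y+te$ cannot both lie in $Z^K$, and $Z^K$ has empty interior.

A finite union of closed sets with empty interior has empty interior. The union of the sets $Z^K$ in case (a) is therefore dense in $N$. It is also closed in $N$, so it equals $N$. Thus at each point of $N$ the continuous map $p$ agrees with one of the finitely many $C^1$ maps $g^K$. ∎

The second result of ref. [5] follows from the same construction.

**Theorem 2.** *If the functions $f_i$ in eq. (3) are affine, then every $x\in\mathbb R^n$ has a neighborhood on which $G_\lambda$ is piecewise affine, and in particular semismooth.*

**Proof.** The vectors (5) are constant, so CRCQ holds at $p(x)$. In the proof above $u$ is affine, and the $v_j$ and $\nabla f_k$ are constant. Hence each $E^K$ is affine, and so is each $g^K$. ∎

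**Remark 2.** The proof of Theorem 1 uses neither the convexity of the individual $f_i$ nor the maximum in eq. (3). It applies unchanged to any closed proper convex $f$ that agrees, at each point near $p(x)$, with one of finitely many $C^2$ functions $f_i$ satisfying CRCQ at $p(x)$. Such an $f$ is finite, hence continuous, near $p(x)$, so eq. (4) remains valid there.
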